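# Communication-avoiding CholeskyQR with $O(\log^2 P)$ latency in exact arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CholeskyQR2 algorithm of Hutter and Solomonik factors an $m\times n$ matrix on $P\ge m/n$ processors with $O((mn^2/P)^{2/3})$ words of communication and $O(p^{2/3}\log P)$ messages, where $p\approx nP/m$. We show that, in exact arithmetic, $O(\log P+\log^2p)$ messages suffice for every matrix of full column rank, whatever its conditioning. The word and flop counts do not increase. They can be lowered at the same time to $O(n^2/p^{2/\tau})$ and $O(n^\tau/p)$, for any $\tau\le3$ above the matrix multiplication exponent. The algorithm is deterministic when $n\le p^{O(1)}$. For larger $n$ it needs either an arbitrary upper bound on the condition number or randomization. Assuming the one-cycle-versus-two-cycles conjecture, the latency is optimal among branch-free rational algorithms with the 3D word and flop costs when $m=n$ and $P=\Theta(n^x)$, $12/5<x<3$. We make no claim of floating-point stability.

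## I. Introduction

A real $m\times n$ matrix $A$ of rank $n$ has a unique factorization $A=QR$ in which $Q$ has orthonormal columns and $R$ is upper triangular with positive diagonal. Least squares and eigenvalue solvers rely on it, and on large machines its running time is governed by the words and messages that processors exchange. We study these costs on $P\ge m/n$ processors, and write $p$ for $nP/m$ rounded up to a power of two.

Our starting point is CA-CQR2, the 3D parallelization by Hutter and Solomonik [1] of CholeskyQR2 [2]. It moves as few words as 3D matrix multiplication, but its Cholesky step solves $p^{2/3}$ base cases one after another. Ballard et al. [3] obtained similar costs for Householder QR. They conjectured that the product of the word and message counts must be $\Omega(n^2)$.

| algorithm | latency ($\alpha$) | bandwidth ($\beta$) | flops ($\gamma$) |
|---|---|---|---|
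| CA-CQR2 [1] | $p^{2/3}\log P$ | $(mn^2/P)^{2/3}$ | $mn^2/P$ |
| 3D-CAQR-EG [3], $\frac12\le\delta\le\frac23$ | $p^{\delta}\log^2P$ | $n^2/p^{\delta}$ | $mn^2/P$ |
| Theorem 1, $\tau=3$ | $\log P+\log^2p$ | $(mn^2/P)^{2/3}$ | $mn^2/P$ |
| Theorem 1, $\omega<\tau<3$ | $\log P+\log^2p$ | $n^2/p^{2/\tau}$ | $mn^{\tau-1}/P$ |

*Table I. Asymptotic costs. Theorem 1 assumes exact arithmetic and full column rank. Unless $n\le p^{O(1)}$, it also needs a bound on $\kappa(A)$ or holds in expectation.*

We remove the polynomial factor from the latency (Table I). The algorithm is direct, so its cost depends on neither the condition number nor an accuracy parameter. Since $\omega<2.372$ [4], it can also reduce the word count to $O(n^2/p^{0.843})$. The recent preprint bound $\omega\le9/4$ [5] would allow any exponent below $8/9$. Section IV shows that the latency is conditionally optimal in a range of large processor counts.

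The improvement concerns the cost analysis, in which each number is one word. Intermediate numbers can be very long and intermediate matrices very ill-conditioned, so the floating-point accuracy of CholeskyQR2 is not retained. The algorithm uses Strassen-like multiplication even when $\tau=3$.

Our contributions are two exact inversion routines of low latency, a reduction of Cholesky factorization to a constant number of batches of inversions, and the conditional lower bound.

## II. Foundation and Previous Work

### A. Preliminaries

We use the $\alpha$-$\beta$-$\gamma$ model with $\alpha\ge\beta\ge\gamma$. In a communication step, each processor sends at most one message and receives at most one. The step costs $\alpha$ plus $\beta$ times the longest message length. A computation step costs $\gamma$ times the largest number of flops on any processor. An additive word or flop count no larger than the message count is absorbed into the $\alpha$ term.

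Flops are exact field operations and square roots. Schedules and rational constants that depend only on the dimensions and processor count are precomputed.

Let $\omega$ be the exponent of matrix multiplication, which is the same over $\mathbb Q$, $\mathbb R$ and $\mathbb C$ [6]. Fix $\tau\in(\omega,3]$. By the standard block recursions [6], one processor can do each of the following for matrices of order $s$, with $O(s^\tau)$ field operations and $O(s^2)$ memory:

- multiply two matrices;
- invert a symmetric positive semidefinite matrix, or find a zero pivot if it is singular;
- given a symmetric positive definite (SPD) matrix $G$, find a unit upper triangular $U$ with $U^TGU$ diagonal.

Until Section III-D, $n$ and $p\ge2$ are powers of two and we work on $p$ processors.

### B. Collective Communication

One primitive covers all data movement within these $p$ processors.

**Lemma 1.** *Let $M$ be a fixed matrix with at most $pq$ nonzeros. Suppose each processor holds at most $q$ entries of $v$ and is assigned at most $q$ entries of $Mv$. Then $Mv$ can be computed at cost $O((\alpha+q\beta+q\gamma)\log p)$.*

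*Proof.* Consider a fixed routing problem in which each processor sends and receives at most $q$ words. By König's edge-colouring theorem, it splits into $q$ partial permutations. A Beneš network realizes each in $2\log_2p-1$ exchange stages, and the pairing of processors in a stage does not depend on the permutation [7]. Bundling the $q$ permutations gives cost $O((\alpha+q\beta)\log p)$.

Now deal out the nonzeros of $M$ in column order, at most $q$ per processor. Route $v_j$ to the first nonzero of column $j$, and copy it along that column by a segmented scan. Multiply by the coefficients and route the products into row order. Add them by a second segmented scan and route the sums to their owners. Each scan costs $O(q\gamma+\alpha\log p)$. ∎

### C. Matrix Multiplication

Choose a bilinear algorithm with rational coefficients that multiplies $a\times a$ matrices with $\rho=a^\sigma$ products, where $a$ is a power of two and $2\le\sigma<\tau$. Fix $\mu$ with $1/\tau<\mu<1/\sigma$, and put
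$$\epsilon=(1-\sigma\mu)/2,\qquad b=1+n/p^\mu .$$
Let $r$ be the least power of two with $r\ge p^{\epsilon/4}$. Then $2\le r\le p$ and $r^4=O(p^\epsilon)$. Since $2\mu<1$, we also have $n^2/p\le b^2$.

A *round* acts on an evenly distributed array of $O(p^\epsilon n^2)$ numbers in one of two ways.

- **Linear round.** Apply a fixed affine map with $O(p^\epsilon n^2)$ nonzero coefficients. This includes copying, adding, transposing and inserting constants.
- **Product round.** For some power of two $d\le n$, multiply $O(p^\epsilon n^2/d^2)$ disjoint pairs of $d\times d$ matrices in the array, and append the products.

The next lemma uses the usual breadth-first schedule for fast multiplication [8], [9]. The gap between $\sigma$ and $\tau$ pays for all overheads.

**Lemma 2.** *A round costs $O((\alpha+b^2\beta+b^\tau\gamma)\log p)$ and uses $O(b^2)$ memory per processor. Hence $O(\log p)$ rounds cost*
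$$O\Big(\log^2p\cdot\alpha+\frac{n^2}{p^{2/\tau}}\cdot\beta+\frac{n^\tau}{p}\cdot\gamma\Big).\tag{1}$$

*Proof.* Since $n\le p^\mu b$, we have $p^\epsilon n^2\le pb^2$. So Lemma 1 handles a linear round.

For a product round, unfold $\ell$ levels of the bilinear algorithm, where $\ell\ge0$ is least with $d_0=d/a^\ell\le ab$. If $\ell>0$ then $d_0>b$. In all cases $d_0$ is an integer and $a^\ell\le p^\mu$. The operands at each level have
$$O\big(p^\epsilon n^2(\rho/a^2)^\ell\big)=O(p^{\epsilon+\sigma\mu}b^2)=O(p^{1-\epsilon}b^2)$$
entries in total.

Split the levels into at most $\lceil1/\epsilon\rceil$ groups of at most $\lceil\epsilon\ell\rceil$ consecutive levels. The encoding or decoding map of a group has at most $\rho^{\lceil\epsilon\ell\rceil}\le\rho p^\epsilon$ nonzeros per row, and so $O(pb^2)$ nonzeros. Lemma 1 applies to each of these $O(1)$ maps.

Distribute the products of order $d_0$ evenly, keeping each on one processor. A processor receives $O(b^2)$ entries and performs $O(b^2d_0^{\tau-2})=O(b^\tau)$ flops.

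Finally, $\mu>1/\tau$ gives $b^2\log^2p=O(\log^2p+n^2/p^{2/\tau})$ and $b^\tau\log^2p=O(\log^2p+n^\tau/p)$. ∎

### D. Block Hankel Matrices

Let $n=ks$, and let $h_0,\dots,h_{2k-1}$ be symmetric $s\times s$ matrices. Put $H=(h_{i+j})_{0\le i,j<k}$. Let $Z$ be the block down-shift, $e$ the last block column of $I_n$, and $u$ the block column with entries $h_k,\dots,h_{2k-1}$. When $H$ is invertible, define
$$x=H^{-1}u,\qquad y=H^{-1}e.$$
The next two lemmas are classical (see [10] for the first). We prove them in the form needed.

**Lemma 3.** *Over any commutative ring, if $H$ is invertible then*
$$H^{-1}=X(x,y):=\sum_{i=0}^{k-1}Z^i\big((xy^T-yx^T)Z+ye^T\big)Z^i.\tag{2}$$

*Proof.* Comparing blocks gives $Z^TH-HZ=ue^T-eu^T$. Multiplying on both sides by $X=H^{-1}$ gives $XZ^T-ZX=xy^T-yx^T$. Multiply on the right by $Z$ and use $Z^TZ=I-ee^T$ to get
$$X-ZXZ=(xy^T-yx^T)Z+ye^T.$$
Since $Z^k=0$, the sum in (2) telescopes to $X$. ∎

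**Lemma 4.** *If $H$ is real and positive semidefinite, one processor can compute $x$ and $y$, or find that $H$ is singular, with $O(k^2s^\tau)$ flops and $O(ks^2)$ memory.*

*Proof.* For a matrix polynomial $f=\sum_j f_j\zeta^j$, write $\langle i,f\rangle=\sum_jh_{i+j}f_j$. We construct monic polynomials $\pi_j$ of degree $j\le k$ with $\langle i,\pi_j\rangle=0$ for $i<j$. Put $\pi_0=I$, $\Sigma_j=\langle j,\pi_j\rangle$ and $\Gamma_j=\langle j+1,\pi_j\rangle$. Omitting terms with index $-1$, set
$$N_j=\Sigma_{j-1}^{-1}\Sigma_j,\qquad M_j=\Sigma_j^{-1}(\Gamma_j-\Gamma_{j-1}N_j),\qquad \pi_{j+1}=\zeta\pi_j-\pi_jM_j-\pi_{j-1}N_j.$$
As $\langle i,\zeta f\rangle=\langle i+1,f\rangle$, the condition $\langle i,\pi_{j+1}\rangle=0$ is automatic for $i<j-1$. The choices of $N_j$ and $M_j$ enforce it for $i=j-1$ and $i=j$.

The $\Sigma_j$ are the successive block pivots of $H$. They are therefore positive semidefinite, and a singular one occurs exactly when $H$ is singular. Otherwise $y$ lists the coefficients of $\pi_{k-1}\Sigma_{k-1}^{-1}$, and $x$ lists those of $\zeta^kI-\pi_k$. Each of the $k$ steps takes $O(k)$ block operations. ∎

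### E. Parallel Factorization and Inversion

The elimination algorithms of [1], [3], [11], [12] all trade words against messages. Solomonik et al. [13] proved such a tradeoff for the dependency graph of classical Cholesky factorization. Our algorithm has a different graph. Newton's iteration also avoids that graph [14], but it is approximate, and its length grows with the condition number and the accuracy.

Exact inversion in $O(\log^2n)$ parallel time is known deterministically with about $\sqrt n$ times the work of a matrix product [15]. Kaltofen and Pan [16] removed that factor by randomization. Reif [17] obtained this time for factorizations of matrices with integer or rational entries of bounded length. All these time bounds grow with $n$ even when $p$ is fixed.

Section III-A uses the reduction to a block Hankel matrix of Eberly et al. [18] and the Krylov doubling of Keller-Gehrig [19]. Our addition is to stop at a Krylov length polynomial in $p$, where the Hankel problem fits on one processor, and to give an explicit one-parameter preconditioner.

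Section III-B was prompted by Villard's recent division-free computation of the characteristic polynomial in $O(n^\omega)$ operations [20]. It follows the principle, described there, of shrinking the dimension as the degree grows. The two constructions may share their main step, and we claim only the bound on rounds. We also use expansion about a fixed matrix, as in Kaltofen [21], and Newton's iteration on the generators of a structured matrix, as in Pan [22].

## III. Low-latency CholeskyQR

We first invert SPD matrices, by one method when $n$ is large relative to $p$ and by another when it is not. For $n=ks$, let $E_k$ be the $n\times s$ matrix formed by stacking $k$ copies of $I_s$.

### A. Inversion of Large Matrices

Let $k$ be the least power of two with $k\ge p^{1/(\tau-2)}$, so that $k\ge p$ and $\log k=O(\log p)$. Assume $n\ge k$.

**Algorithm 1:** $\mathrm{KInv}(G,t)$

*Require:* $G$ is SPD of order $n$, and $t>0$.

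1. $D\gets\operatorname{diag}(t^{k-1}I_s,\dots,tI_s,I_s)$ and $B\gets DGD$.
2. $K\gets[E_k,BE_k,\dots,B^{k-1}E_k]$.
3. $H\gets K^TBK$.
4. One processor gathers the blocks $h_0,\dots,h_{2k-2}$ of $H$, sets $h_{2k-1}=0$, and applies Lemma 4. It reports failure if $H$ is singular.
5. Return $DK\,X(x,y)\,K^TD$.

*Ensure:* the output is $G^{-1}$, unless failure is reported.

The matrix $H$ is positive semidefinite and block Hankel, with $h_j=E_k^TB^{j+1}E_k$. It is singular exactly when $K$ is. Otherwise $KH^{-1}K^T=B^{-1}$, so the output is correct. Eberly et al. [18, Theorem 2.1] show that $K$ is nonsingular when $D$ has $k$ independent indeterminates. We need the following version with a single parameter.

**Lemma 5.** *The algorithm fails for at most $n^3$ values of $t$. If $\kappa(G)\le\chi$, it succeeds for $t=(2n\chi)^{n^2}$.*

*Proof.* Let $K_j$ consist of the first $j$ block columns of $K$. Let $J_j=\{1,\dots,js\}$, and let $G_{[j]}$ be the principal submatrix of $G$ on $J_j$. A principal minor of $D$ of order $js$ has degree in $t$ at most $\nu_j=s\sum_{i=1}^j(k-i)$, with equality only on $J_j$. Put $\eta_j=2\sum_{i<j}\nu_i$.

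We claim that every maximal minor of $K_j$ has degree at most $\eta_j$, and that in the minor on rows $J_j$ the coefficient of $t^{\eta_j}$ is $\pm\prod_{i<j}\det G_{[i]}$. This is clear for $j=1$. Assume it for $j$.

By Cauchy–Binet, the minor of $BK_j$ on a row set $J$ equals
$$\sum_{J'}\det D_{J,J}\,\det G_{J,J'}\,\det D_{J',J'}\,\det (K_j)_{J',:}.$$
Its degree is at most $2\nu_j+\eta_j=\eta_{j+1}$, and only the term with $J=J'=J_j$ can reach that degree.

Now expand the minors of $K_{j+1}=[E_k,BK_j]$ along the first $s$ columns. The degree bound follows. In the minor on $J_{j+1}$, the only term of top degree gives rows $J_j$ to $BK_j$ and the remaining identity block to $E_k$. This proves the claim.

Thus $\det K$ is a nonzero polynomial in $t$ of degree $\eta_k\le sk^3\le n^3$.

Scaling $G$ does not change the roots, so assume that its eigenvalues lie in $[1,\chi]$. The leading coefficient then has modulus at least one. For complex $|t|=1$, the matrix $D$ is unitary, so each column of $K$ has norm at most $\sqrt k\,\chi^{k-1}\le(n\chi)^n$. By Hadamard's inequality and Cauchy's estimate, every coefficient has modulus at most $(n\chi)^{n^2}$. All roots therefore have modulus less than $1+(n\chi)^{n^2}\le(2n\chi)^{n^2}$. ∎

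| line | method | cost |
|---|---|---|
| 1 | repeated squaring of $t$, two products | $O(\log k)$ rounds |
| 2 | $K_{2j}=[K_j,B^jK_j]$ and $B^{2j}=(B^j)^2$ | $O(\log k)$ rounds |
| 3 | two products | $O(1)$ rounds |
| 4 | Lemmas 1 and 4 | $O(n^2/k)$ words routed, $O(n^\tau/k^{\tau-2})$ local flops |
| 5 | sum (2) by updates $Y\gets Y+Z^{2^j}YZ^{2^j}$, then products | $O(\log k)$ rounds |

*Table II. Cost of each line of Algorithm 1.*

By the choice of $k$, line 4 routes $O(b^2)$ words and performs $O(n^\tau/p)$ flops. Each round involves only $O(n^2)$ numbers. Hence $r$ instances can run together within the bound (1), using a different processor for each instance of line 4.

### B. Inversion of Small Matrices

Now assume $n\le p^\theta$ for a constant $\theta$. We compute $\det G$ without division and then differentiate.

Let $z$ be an indeterminate, and put
$$B=\operatorname{diag}(1,2,\dots,n)+zG.$$
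For a power of two $k\le n$, let $s=n/k$ and define
$$h_j=E_k^TB^jE_k,\qquad K=[E_k,BE_k,\dots,B^{k-1}E_k].$$
The $h_j$ are symmetric and have degree at most $j$ in $z$. At $z=0$, the matrix $K$ is, up to permutations, a direct sum of Vandermonde matrices with distinct nodes. So $K$ and $H=K^TK$ are invertible over $\mathbb R[[z]]$ for every $G$.

**Algorithm 2:** $\mathrm{SDet}(G)$

*Require:* $G$ is symmetric of order $n$.

1. $k\gets1$, $h_0\gets I$, $h_1\gets B$.
2. $k'\gets\min(rk,n)$. Compute $x=H^{-1}u$ and $y=H^{-1}e$ modulo $z^{2k'}$. Write $x_0,\dots,x_{k-1}$ for the blocks of $x$.
3. If $k=n$, return the coefficient of $z^n$ in $(-1)^{n-1}x_0$.
4. $\psi\gets I-\sum_{i<k}x_i\zeta^{k-i}$ and $g\gets\big(\sum_{j<k}h_j\zeta^j\big)\psi\bmod\zeta^k$.
5. $\sum_{j<2k'}h_j\zeta^j\gets g\psi^{-1}\bmod(\zeta^{2k'},z^{2k'})$.
6. Let $E'$ be the stack of $k'/k$ identity matrices of order $n/k'$. Replace each $h_j$ by $E'^Th_jE'$, set $k\gets k'$, and go to line 2.

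*Ensure:* the output is $\det G$.

**Lemma 6.** *If $n\le p^\theta$, then $r$ SPD matrices of order $n$ can be inverted together, deterministically and without branches, within the bound (1).*

*Proof.* *Correctness.* We show that $h_0,\dots,h_{2k-1}$ are known exactly whenever line 2 begins. This holds for $k=1$.

Since $u=K^TB^kE_k$, the exact solution $x$ satisfies $Kx=B^kE_k$. Multiplying by $E_k^TB^j$ gives
$$h_{j+k}=\sum_{i<k}h_{j+i}x_i\qquad(j\ge0).$$
Hence $(\sum_{j\ge0}h_j\zeta^j)\psi$ has degree less than $k$ in $\zeta$, and so equals $g$. Line 5 therefore gives $h_j$ modulo $z^{2k'}$ for $j<2k'$. These polynomials have degree at most $j$, so the truncation loses nothing. Since $E_{k'}=E_kE'$, line 6 restores the invariant.

When $k=n$, the matrix $K^{-1}BK$ is a companion matrix with last column $x$. Thus $\det B=(-1)^{n-1}x_0$, and its coefficient of $z^n$ is $\det G$.

*Polynomial products.* Consider a product of two $s\times s$ matrix polynomials of degree less than $2k'$ in each of $\zeta$ and $z$. Compute it by evaluation and interpolation on a $4k'\times4k'$ integer grid.

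For each of the $s^2$ matrix entries, evaluation or interpolation takes two products by fixed matrices of order $4k'\le4rk$. After splitting into blocks, this amounts to $O(r^3n^2/k^2)$ products of order $k$. The pointwise stage consists of $O(r^2n^2/s^2)$ products of order $s$. A polynomial product thus takes $O(1)$ rounds on $O(r^3n^2)$ numbers.

*Line 2.* Modulo $z$, the block columns $x$ and $y$ are rational constants independent of $G$. Suppose our current values are correct modulo $z^d$. By Lemma 3, $X(x,y)\equiv H^{-1}\pmod{z^d}$. The update
$$[x,y]\gets[x,y]+X(x,y)\big([u,e]-H[x,y]\big)$$
multiplies the error by $I-X(x,y)H$, so the new values are correct modulo $z^{2d}$.

Neither $H$ nor $X(x,y)$ is formed. For a block column $v$, the blocks of $Hv$ are coefficients of one polynomial product. By (2),
$$X(x,y)v=\sum_iZ^ix\,(y^TZ^{i+1}v)+\sum_iZ^iy\,\big((e^T-x^TZ)Z^iv\big).$$
The factors in parentheses are block correlations, and the two outer sums are block convolutions. So an update takes $O(1)$ polynomial products, and line 2 takes $O(\log n)$ rounds.

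*Remaining lines.* Since $\zeta$ divides $I-\psi$,
$$\psi^{-1}\equiv\prod_{0\le i<\log_2(2k')}\big(I+(I-\psi)^{2^i}\big)\pmod{\zeta^{2k'}}.$$
Lines 4 and 5 therefore take $O(\log n)$ rounds. Line 6 is one linear round. There are at most $1+\lceil\log n/\log r\rceil=O(1)$ passes through the loop, so the algorithm takes $O(\log p)$ rounds.

*The inverse.* Regard the algorithm as a function of the entries $G_{ij}$ with $i\le j$, and differentiate it in reverse order, as in Baur and Strassen [23]. The reverse of a linear round applies the transposed linear map, which has no more nonzeros. The reverse of a product $Y=Y_1Y_2$, given the derivative $\bar Y$ of the output with respect to $Y$, forms $\bar YY_2^T$ and $Y_1^T\bar Y$. Each round is thus reversed by $O(1)$ rounds of the same size. Saving the operands takes $O(b^2\log p)$ memory per processor.

The derivative of $\det G$ with respect to $G_{ij}$ is $\operatorname{adj}(G)_{ij}$ if $i=j$, and twice that if $i<j$. One reciprocal and $O(1)$ further rounds give $G^{-1}$. Running $r$ instances together involves $O(r^4n^2)=O(p^\epsilon n^2)$ numbers per round, so Lemma 2 applies. ∎

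### C. Cholesky Factorization

Binary recursion would need about $\log p$ successive inversions. We instead split $r$ ways and compute all Schur complements of a level at once.

**Algorithm 3:** $\mathrm{MChol}(G)$

*Require:* $G$ is SPD of order $n$.

1. $U\gets I$ and $d\gets n$. The current $G$ will always be block diagonal with blocks of order $d$.
2. While $d>\max(1,n/p)$:
   - (a) Put $r'=\min(r,d)$. Split the indices of each diagonal block into $r'$ consecutive equal parts, labelled $1,\dots,r'$.
   - (b) For $2\le j\le r'$, form $G^{(j)}$ from $G$ by zeroing each off-diagonal entry whose row or column has label at least $j$. Form $C^{(j)}$ by keeping only the entries of $G$ with row label below $j$ and column label $j$.
   - (c) Invert all the $G^{(j)}$ together, and set $V\gets I-\sum_j(G^{(j)})^{-1}C^{(j)}$.
   - (d) $G\gets V^TGV$, $U\gets UV$, $d\gets d/r'$.
3. If $n>p$, give each processor one diagonal block of $G$ of order $n/p$. Find locally a unit upper triangular block diagonal $V$ with $V^TGV$ diagonal, and update $G$ and $U$ as in (d).
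4. Return $U$ and $\Delta\gets G$.

*Ensure:* $U$ is unit upper triangular, and $U^TGU=\Delta$ is positive diagonal for the input $G$.

**Lemma 7.** *Algorithm 3 is correct. It performs $O(1)$ batches of at most $r$ inversions, and fewer than $n$ inversions in all. Each inverted matrix is SPD with condition number at most that of the input. The remaining work is within the bound (1).*

*Proof.* Let $\bar G$ be one diagonal block, and let $\bar G_{<j}$ be its principal submatrix on labels below $j$. Within this block, the $j$th block column of $V$ is
$$\begin{bmatrix}-\bar G_{<j}^{-1}\bar G_{<j,j}\\ I\\ 0\end{bmatrix}.$$
So $V$ is unit upper triangular, and $GV$ is block lower triangular with the successive Schur complements on its diagonal. The matrix $V^TGV$ is block lower triangular with the same diagonal blocks. Being symmetric, it is block diagonal. This proves correctness.

Each $G^{(j)}$ is a direct sum of principal submatrices of the current $G$. Each Schur complement is the inverse of a principal submatrix of the inverse of a principal submatrix. All their eigenvalues therefore lie between the extreme eigenvalues of the input.

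The loop runs at most $\lceil\log p/\log r\rceil\le\lceil4/\epsilon\rceil$ times. The number of inversions is $\sum(r'-1)<\prod r'\le n$. Apart from the inversions, each pass takes $O(1)$ rounds. Line 3 routes $O(b^2)$ words per processor and performs $O((n/p)^\tau)$ local flops, followed by $O(1)$ rounds. ∎

### D. QR Factorization

Let $P\ge m/n$ be a power of two, and let $p$ be the least power of two with $p\ge nP/m$. Divide the processors into $P/p$ groups of size $p$. Divide the rows of $A$ evenly into $P/p$ panels $A_i$, each with at most $2n$ rows. Panel $A_i$ is distributed evenly over group $i$, in any fixed way. These groups play the role of the processor subcubes in [1].

**Algorithm 4:** $\mathrm{LL\text{-}CQR}(A)$

*Require:* $A$ has rank $n$ and is distributed as above.

1. Group $i$ computes $A_i^TA_i$.
2. An Allreduce across the groups gives each group a distributed copy of $G=A^TA$.
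3. Each group computes $U,\Delta\gets\mathrm{MChol}(G)$.
4. Group $i$ computes $Q_i\gets A_iU\Delta^{-1/2}$ and $R\gets\Delta^{-1/2}U^TG$.

*Ensure:* $A=QR$, with $Q$ distributed like $A$ and a distributed copy of $R$ in each group.

**Theorem 1.** *Fix $\tau\in(\omega,3]$ and $\theta>0$. Let $A\in\mathbb R^{m\times n}$ have rank $n$ and be distributed as above. In exact arithmetic, its QR factorization can be computed at cost*
$$O\Big((\log P+\log^2p)\cdot\alpha+\frac{n^2}{p^{2/\tau}}\cdot\beta+\frac{n^\tau}{p}\cdot\gamma\Big),$$
*with $O(n^2/p^{2/\tau}+\log p)$ words of data per processor, in each of the following cases.*

- *(a) $n\le p^\theta$. The algorithm is deterministic and has no branches.*
- *(b) $n$ is arbitrary, and some number $\chi\ge\kappa(A)^2$ is supplied. The algorithm is deterministic, and its cost does not depend on $\chi$.*
- *(c) $n$ is arbitrary, and random integers of $O(\log n)$ bits are available. The output is always correct, and the cost bound holds in expectation.*

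*The implied constants depend only on $\tau$ and $\theta$.*

*Proof.* From $U^TGU=\Delta$ we get $Q^TQ=I$ and $G^{-1}=U\Delta^{-1}U^T$, and hence $QR=A$. Also $R=\Delta^{1/2}U^{-1}$ is upper triangular with positive diagonal.

If $n$ is not a power of two, pad the panels with zeros, and pad $G$ with a multiple $G_{11}I$ of the identity. This preserves $\kappa(G)$ and less than doubles $n$. The leading blocks of $U$ and $\Delta$ are those required. Below, $n$ denotes the padded order.

By recursive halving and doubling, line 2 takes $O(\log P)$ messages and $O(\log P+n^2/p)$ words and flops. If $p=1$, the sequential routines do the rest. Otherwise lines 1 and 4 take $O(1)$ rounds, together with $n$ square roots and reciprocals spread over each group. By Lemma 7, it remains to perform $O(1)$ batches of inversions.

In case (a), or whenever $n<p^{1/(\tau-2)}$, use Lemma 6. Otherwise use Algorithm 1, with the same $t$ in every call.

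In case (b), take $t=(2n\chi)^{n^2}$. Forming it takes $O(\log n)$ flops, which is $O(n^\tau/p)$ because $n\ge p$ here. Every call succeeds by Lemmas 5 and 7.

In case (c), draw $t$ uniformly from $\{1,\dots,2n^4\}$ and broadcast it. Until a failure occurs, the matrices being inverted do not depend on $t$. There are fewer than $n$ of them, so fewer than $n^4$ values of $t$ cause a failure. After each batch, an Allreduce reports any failure, in which case we restart with a new $t$. The expected number of attempts is at most two.

The memory bound follows from $b^2\log p=O(n^2/p^{2/\tau}+\log p)$. ∎

For $\tau=3$, the word and flop counts are $O((mn^2/P)^{2/3})$ and $O(mn^2/P)$, as in [1]. For $m=n$ and $P=\Theta(n^\tau)$, case (a) gives deterministic exact QR in $O(\log^2n)$ parallel time on $O(n^\tau)$ processors.

## IV. Evaluation Against Lower Bounds

Take $m=n=P^2$ and $\tau=3$. Theorem 1(a) gives a product of words and messages of $O(n^2\log^2P/P^{2/3})$. So the $\Omega(n^2)$ bound conjectured in [3] does not hold for general exact-arithmetic algorithms that factor nonsingular real matrices and return $Q$ explicitly.

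The entry $R_{nn}$ depends on all entries of $A$. If every processor starts with an entry that no other holds, then $\log_2P$ communication steps are necessary. In that setting, our latency is optimal whenever $\log^2p=O(\log P)$.

For the term $\log^2p$, we use a standard hypothesis on massively parallel computation (MPC) [24], [25], in the form that allows randomized, nonuniform algorithms.

**Conjecture (one cycle versus two).** *Fix $\delta>0$. Suppose $n^{O(1)}$ machines can each store, send and receive $O(n^{1-\delta})$ bits per MPC round. Then $\Omega(\log n)$ MPC rounds are needed to distinguish, with probability $2/3$, an $n$-cycle from two disjoint $n/2$-cycles.*

**Theorem 2.** *Assume this conjecture, and fix $\delta>0$. Consider a deterministic algorithm for $n\times n$ matrices, $n$ even, on $P\le n^{O(1)}$ processors, with a fixed communication pattern and cost $S\alpha+W\beta+F\gamma$. Each input entry starts on one processor, and each processor starts with at most $W$ entries. Suppose that one of the following holds on integer inputs whose entries and condition number are $O(n^3)$.*

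- *(i) The algorithm computes $R_{nn}^2$ exactly, without branches, using field operations and rational constants of $n^{O(1)}$ bits. Moreover, $(F+\log n)W\le n^{1-\delta}$.*
- *(ii) The algorithm computes $R_{nn}^2$ with relative error at most $1/4$, using words of $w\ge\log_2n$ bits. Moreover, $wW\le n^{1-\delta}$.*

*Then $S=\Omega(\log^2n)$.*

*Proof.* Let $L$ be the Laplacian of the given graph, and put $A=I+n^3L$. Its entries and condition number are $O(n^3)$. We have $R_{nn}^{-2}=(A^{-2})_{nn}$.

In the spectral expansion of this entry, the kernel of $L$ contributes $1/n$ for one cycle and $2/n$ for two. The nonzero eigenvalues of $L$ are at least $4\sin^2(\pi/n)\ge16/n^2$, so together they contribute at most $(16n)^{-2}$. By symmetry of the cycles, $R_{nn}^2$ takes just two values:
$$\varrho_1\ge0.99n\ \text{ for one cycle},\qquad \varrho_2\le n/2\ \text{ for two}.$$
In case (ii), comparing the output with $0.7n$ decides the problem.

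In case (i), we first make the words short. An operation at most doubles the bit length of a fraction, up to an additive constant. Every dependency chain has at most $F$ operations, so all values have at most $2^Fn^{O(1)}$ bits.

There are at most $PF\le n^{O(1)}$ operations. Hence at most $2^Fn^{O(1)}$ primes divide the denominator of some value or of $\varrho_1$, the numerator of some divisor, or the numerator of $\varrho_1-\varrho_2$. A random prime of $w=O(F+\log n)$ bits avoids all of them with probability at least $0.9$. Run the algorithm modulo this prime, and compare the output with $\varrho_1$. In both cases we now have $wW=O(n^{1-\delta})$.

Simulate each processor by one MPC machine. In $O(1)$ MPC rounds, send each edge to the owners of its two matrix entries, and broadcast the prime if there is one. A processor's state is determined by its input and the words it has received, and so by $O(wW)$ bits.

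As in the circuit simulation of [24], group the communication steps into phases of length $\lambda=\lfloor(\delta/2)\log_2n\rfloor$. A state at the end of a phase depends on at most $2^\lambda$ states at its start. Each starting state is needed by at most $2^\lambda$ processors, and these sets are known in advance. So one MPC round with $O(2^\lambda wW)=O(n^{1-\delta/2})$ bits per machine simulates a phase.

The simulation takes $S/\lambda+O(1)$ MPC rounds. The conjecture gives $S=\Omega(\lambda\log n)=\Omega(\log^2n)$. ∎

Let $m=n$ and $P=\Theta(n^x)$ with $12/5<x<3$. Any algorithm with the word and flop costs of CA-CQR2 then has $FW=O(n^{5(3-x)/3})$, and this exponent is below one.

The algorithm of Theorem 1(a) is of type (i). It computes $\Delta_{nn}=R_{nn}^2$ before taking any square root. Its constants come from the bilinear algorithm and from solving linear systems with $n^{O(1)}$-bit rational entries and order $O(n)$, so they have $n^{O(1)}$ bits. Under the conjecture, the optimal latency for this class of algorithms is therefore $\Theta(\log^2P)$ in this range.

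## V. Conclusion

In exact arithmetic, QR factorization of a full-rank matrix needs only $O(\log P+\log^2p)$ messages, with word and flop counts at or below those of CA-CQR2. The bound is deterministic for $n\le p^{O(1)}$, and otherwise uses a condition number bound or randomization.

Three questions remain open here. The first is whether that extra input can be avoided when $n$ is superpolynomial in $p$. The second is whether $\log^2p$ messages are necessary when $n$ is much larger than $p$, a range that Theorem 2 does not cover. The third is whether a numerically stable algorithm can attain this latency independently of conditioning and precision.
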